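# Cascading Bandits with Arbitrary Users: A Sharp Threshold for Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The users of a recommender system differ from one another and change over time, whereas the cascading bandit model gives them all the same click probabilities. We remove this assumption. Each of $T$ users has her own arbitrary click probabilities for $L$ items, bounded by $\delta$, and the agent sees only which of the $K$ displayed items is clicked. We show that

$$\alpha_K(\delta)=\frac{1-(1-\delta/K)^K}{\delta}\;\ge\;1-\frac\delta2$$

is exactly the fraction of the optimal number of clicks that can be secured, in a large catalog, at the $\tilde O(\sqrt{LT})$ rate of the standard model. First, we design an algorithm whose $\alpha_K(\delta)$-regret is $O(\sqrt{LT}\log^{3/2}T)$ for every $K$. The best earlier guarantee has the fraction $1-(1-1/K)^K$ and regret $\tilde O(\sqrt{KLT})$. Next, we show that a maximum-entropy form of Thompson sampling has the same guarantee under every prior, while ordinary Thompson sampling does not. We then give one algorithm that also has near-minimax exact regret in the standard model, and a linear generalization in which every user has her own parameter vector. Finally, we prove that any larger constant fraction requires $\Omega(L^2/K)$ steps, even for i.i.d. users and with unlimited computation.

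## 1 Introduction

A recommender system shows each user a short list drawn from a large ground set $[L]=\{1,\dots,L\}$. In the cascade model (Craswell et al., 2008), the user reads the list from the top and clicks on the first item that attracts her. In a *cascading bandit* (Kveton et al., 2015; Combes et al., 2015), the click probabilities are unknown and must be learnt from these clicks. Zhong, Cheung and Tan (2021) analyzed Thompson sampling for this problem and asked how the optimal regret depends on the list length $K$. Vial et al. (2022) showed that it is $\tilde\Theta(\sqrt{LT})$, so that long lists cost nothing.

This theory assumes that one vector of click probabilities describes every user. The assumption matters even when clicks are rare. Suppose that there are $K$ equally common types of users, and that each type is attracted, with probability $\delta$ per item, by its own $K$ items only. All items have the same average click probability. Yet a list with one item for each type is clicked with probability $\delta$, and a list devoted to one type is clicked with probability at most $1/K$.

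Algorithms for arbitrary users exist, beginning with the ranked bandits of Radlinski et al. (2008). Their guarantees promise only about $63\%$ of the optimal number of clicks, and their regret grows polynomially in $K$. We ask how much of this loss is unavoidable.

**Main Contributions.** We let every user have her own click probabilities, subject only to an upper bound $\delta\in(0,1]$.

First, we design MaxEnt-Cascade, which obtains the fraction $\alpha_K(\delta)$ of the clicks of the best list, up to $O(\sqrt{LT}\log^{3/2}T)$ (Theorem 3.1). If no item attracts a user with probability above $0.1$, this fraction exceeds $95\%$, however the users vary. Even for $\delta=1$, the regret bound improves on the best earlier one by a factor $\sqrt K$, up to logarithms.

Second, we show that Thompson sampling attains the same guarantee under every prior, provided that its choices of items are coupled with maximum entropy (Theorem 4.1). Displaying a posterior sample of the best list can fall short of $\alpha_K(\delta)$ (Proposition 4.2).

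Third, we show that this robustness costs only logarithmic factors in the standard model. One algorithm adapts to $\delta$ and also has exact regret $\tilde O(\sqrt{LT})$ when all users are identical (Theorem 5.1). We also treat linear click probabilities with a different, arbitrary, parameter vector for each user (Theorem 6.1).

Finally, we prove that $\alpha_K(\delta)$ is a sharp threshold. For populations whose best click rate is a constant, every smaller fraction is reached within $\tilde O(L)$ steps. Every larger fraction requires $\Omega(L^2/K)$ steps in the worst case (Theorem 7.1).

**Literature Review.** Radlinski et al. (2008) and Streeter and Golovin (2008) run one bandit algorithm per position and obtain $(1-1/e)$-regret $\tilde O(K\sqrt{LT})$. The closest online result is due to Pasteris et al. (2024). They draw $K$ items with replacement, which makes the expected reward concave, as in the convex rounding of Dughmi et al. (2011). They obtain the fraction $1-(1-1/K)^K$ with regret $\tilde O(\sqrt{KLT})$, using only whether a click occurred. Nikolaou and Terzi (2026) obtain $(1-1/e)$-regret of order $\sqrt T$ for all monotone submodular rewards. None of these fractions improves when click probabilities are small. For exact regret with nonlinear rewards of this kind and bandit feedback, Chen et al. (2021) prove lower bounds of order $\sqrt{L^KT}$.

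The closest offline results are those of Dudycz et al. (2020) and Barman et al. (2021). They show that $(1-e^{-\delta})/\delta$, the limit of $\alpha_K(\delta)$ as $K\to\infty$, is the best polynomial-time approximation ratio for probabilities in $\{0,\delta\}$, unless P = NP. Their algorithms need an explicit description of every user. We show that this ratio can be learnt from single clicks at the minimax rate, and that it is also a statistical threshold.

We use several existing tools: maximum-entropy sampling (Hájek, 1964; Chen et al., 1994), an inequality of Marcus and Lopes (1957), and mirror descent with the log-barrier (Foster et al., 2016; Wei and Luo, 2018). Our estimator extrapolates a polynomial, in the spirit of population recovery (Moitra and Saks, 2013). Other borrowed ideas are credited where they appear.

**Outline.** Section 2 describes the model. Section 3 presents and analyzes MaxEnt-Cascade. Sections 4, 5 and 6 give the Thompson sampling, adaptive and linear algorithms. Section 7 proves the lower bounds, and Section 8 concludes. Appendix A states the standard results that we use, and Appendix B contains three deferred proofs.

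## 2 Problem Setup

Let $1\le K<L$, and let the horizon $T\ge4$ be known. User $t$ is described by a vector $w_t\in[0,1]^L$. The sequence $w_1,\dots,w_T$ is fixed in advance and is unknown to the agent. It is *$\delta$-bounded* if $w_t(i)\le\delta$ for all $t$ and $i$.

At step $t$ the agent displays a list $S_t=(i_1^t,\dots,i_K^t)$ of distinct items. Item $i$ attracts the user if $W_t(i)=1$, where the variables $W_t(i)\sim\mathrm{Bern}(w_t(i))$ are independent. The user examines the list in order, clicks on the first attractive item, and leaves. The agent observes only the position of the click, if there is one. We write $c_t\in\{0,1\}$ for the number of clicks at step $t$.

For any set or list $S$, let

$$q(S|w)=\prod_{i\in S}(1-w(i)),\qquad r(S|w)=1-q(S|w).$$

The expected reward, the benchmark and the *$\rho$-regret* are

$$\mathrm{Rew}(T)=\mathbb E\sum_{t=1}^Tc_t,\qquad \mathrm{OPT}=\max_{|O|=K}\sum_{t=1}^Tr(O|w_t),\qquad \mathrm{Reg}_\rho(T)=\rho\,\mathrm{OPT}-\mathrm{Rew}(T).$$

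The *standard model* is the case $w_1=\dots=w_T$. A *population* is a distribution from which the $w_t$ are drawn i.i.d. Our upper bounds apply to populations by conditioning on the sequence. With $\delta=1$, populations realize every joint distribution of the attractions.

We abbreviate $\alpha=\alpha_K(\delta)$. The formula $\alpha_K(\delta)=\int_0^1(1-s\delta/K)^{K-1}ds$ shows that $1-\delta/2\le\alpha\le1$ and that $\alpha_K$ is $\tfrac12$-Lipschitz. Our proofs compare the agent with

$$\mathrm{OPT}_\alpha=\max_{|O|=K}\sum_{t=1}^Tr(O|\alpha w_t)\;\ge\;\alpha\,\mathrm{OPT}.$$

To see the inequality, retain each attractive item independently with probability $\alpha$. If a list has an attractive item, then it has a retained one with probability at least $\alpha$.

Throughout, we set

$$\gamma=\frac1{KT},\qquad D=\lceil2\log_2(KT)\rceil .$$

Then $D\ge4$, $\;D2^{-D}\le2^{-D/2}\le\gamma$, and $\log(1/\gamma)\le0.35D$.

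## 3 The MaxEnt-Cascade Algorithm

The algorithm keeps one number per item, the probability $p(i)$ of displaying it. The vector $p$ lies in

$$\mathcal P=\Big\{p\in[0,1]^L:\ \sum_ip(i)=K\Big\},$$

which is the convex hull of the indicator vectors $\mathbf 1_O$ of the $K$-sets.

For $\lambda\in(0,\infty)^L$, let $e_k(\lambda)$ be the $k$-th elementary symmetric polynomial. Let $\mu_k$ be the distribution on $k$-sets given by $\mu_k(S)=\prod_{i\in S}\lambda_i/e_k(\lambda)$. If $0<p(i)<1$ for all $i$, then there is a $\lambda$ for which $\mu_K$ has inclusion probabilities $p$ (Theorem A.1). This $\mu_K$ has the largest entropy among all such distributions. We scale $\lambda$ so that $e_K(\lambda)=e_{K-1}(\lambda)$. Then

$$\mu_K(Q\cup\{i\})=\lambda_i\,\mu_{K-1}(Q)\quad\text{for }|Q|=K-1,\ i\notin Q,\qquad\text{and hence}\qquad p(i)\le\lambda_i. \tag{3.1}$$

Samples $R\sim\mu_{K-1}$ and $S\sim\mu_K$ can be drawn together so that $R\subset S$ (Appendix B.1).

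> **Algorithm 1: Display($p$)**
> 1. Compute $\lambda$. Draw $R\sim\mu_{K-1}$ and $S\sim\mu_K$ with $R\subset S$.
> 2. Toss a fair coin $b$. Set $U=S$ if $b=1$, and $U=R$ if $b=0$.
> 3. Draw independent scores $\theta(i)\sim\mathrm{Unif}[0,1]$ for $i\in U$.
> 4. Display $U$ in descending order of score. If $b=0$, append the item in $S\setminus R$.

A click is weighted according to the score of the clicked item. With $P_n$ the $n$-th Legendre polynomial, define

$$a(v)=2\sum_{n=0}^{D-1}(2n+1)P_n(1-4v)\quad\text{for }0\le v\le\tfrac12,\qquad a(v)=0\quad\text{for }v>\tfrac12 .$$

If the user clicks on an item $i\in U$, set

$$\hat g(i)=\begin{cases}2a(\theta(i))/\lambda_i&\text{if }b=1,\\ 2(1-\delta)\,a(\theta(i))&\text{if }b=0.\end{cases}\tag{3.2}$$

All other coordinates of $\hat g$ are zero. If no item of $U$ is clicked, then $\hat g=0$.

Finally, let $\nu=(K/L)\mathbf 1$ and $\Omega=(1-\gamma)\mathcal P+\gamma\nu$. The log-barrier divergence is

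$$\mathcal B(z,y)=\sum_i\Big(\frac{z(i)}{y(i)}-1-\log\frac{z(i)}{y(i)}\Big).$$

> **Algorithm 2: MaxEnt-Cascade($\delta,\varepsilon$)**
> 1. Set $\eta=\varepsilon/(8D^2)$ and $p_1=\nu$.
> 2. For $t=1,\dots,T$: run Display($p_t$), form $\hat g_t$ by (3.2), and set
> $$p_{t+1}=\arg\max_{p\in\Omega}\ \big\{\eta\langle\hat g_t,p\rangle-\mathcal B(p,p_t)\big\}.$$

**Theorem 3.1 (Arbitrary users).** *For every $\varepsilon\in(0,1]$ and every $\delta$-bounded sequence, MaxEnt-Cascade satisfies*

$$\mathrm{Rew}(T)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_\alpha-\frac{3LD^3}{\varepsilon}.$$

*With $\varepsilon=\min\{1,\sqrt{3LD^3/T}\}$,*

$$\mathrm{Reg}_{\alpha_K(\delta)}(T)\le\min\big\{T,\ 4D^{3/2}\sqrt{LT}\big\}=O\big(\sqrt{LT}\log^{3/2}T\big),$$

*where the hidden constant is absolute.*

**Table 1.** Problem-independent bounds on the $\rho$-regret. The lower bound applies to all algorithms.

| Algorithm | Reference | Users | Fraction $\rho$ | Bound |
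|---|---|---|---|---|
| TS-Cascade | Zhong et al. (2021) | identical | $1$ | $\tilde O(\sqrt{KLT})$ |
| CascadeKL-UCB | Vial et al. (2022) | identical | $1$ | $\tilde O(\sqrt{LT})$ |
| Ranked Bandits | Radlinski et al. (2008) | arbitrary | $1-1/e$ | $\tilde O(K\sqrt{LT})$ |
| MSE3 | Pasteris et al. (2024) | arbitrary | $\alpha_K(1)$ | $\tilde O(\sqrt{KLT})$ |
| MaxEnt-Cascade | Theorem 3.1 | arbitrary | $\alpha_K(\delta)$ | $\tilde O(\sqrt{LT})$ |
| Lower bound | Theorem 7.1 | i.i.d. | $\alpha_K(\delta)+\Omega(1)$ | $\Omega(T)$ up to $T\asymp L^2/K$ |

Table 1 compares this result with earlier ones. For example, take $K=4$ and $\delta=0.2$, as in the experiments of Zhong et al. (2021). The guaranteed fraction rises from $0.68$ to more than $0.92$. Each step of the algorithm consists of two convex programs in $L$ variables and an $O(KL)$ sampling recursion. We analyze it with exact solutions of these programs.

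The proof has two parts. Lemmas 3.2 and 3.3 bound the regret of one step by a linear function of the comparator. Lemmas 3.4 and 3.5 show that one click estimates this function with only a logarithmic second moment. In all four lemmas, expectations refer to one run of Display($p$) with a user $w$.

**Lemma 3.2.** *For all $w\in[0,1]^L$ and $s\in[0,K]$,*

$$\mathbb E\,q(S|w)+\big(\langle w,p\rangle-s\big)\,\mathbb E\,q(R|w)\ \le\ (1-s/K)^K .$$

*Proof.* By continuity, we may assume that $w(i)<1$ for all $i$. Let $p^{(k)}$ be the vector of inclusion probabilities of $\mu_k$, and set

$$z_k=\langle w,p^{(k)}\rangle,\qquad \lambda'_i=\lambda_i(1-w(i)),\qquad q_k=\mathbb E_{\mu_k}q(\cdot|w)=\frac{e_k(\lambda')}{e_k(\lambda)} .$$

The function $\phi_k=e_k/e_{k-1}$ is concave (Theorem A.2), and $\lambda_i\,\partial_i\log\phi_k(\lambda)=p^{(k)}(i)-p^{(k-1)}(i)$. Its tangent plane at $\lambda$ therefore gives

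$$0<\frac{q_k}{q_{k-1}}=\frac{\phi_k(\lambda')}{\phi_k(\lambda)}\le1-z_k+z_{k-1},\qquad k=1,\dots,K. \tag{3.3}$$

The left side of the lemma equals $q_K+(z_K-s)q_{K-1}$. By (3.3) with $k=K$, it is at most $q_{K-1}(1+z_{K-1}-s)$. If the second factor is negative, we are done. Otherwise, since $q_0=1$, (3.3) bounds this product by

$$(1+z_{K-1}-s)\prod_{k=1}^{K-1}(1-z_k+z_{k-1}).$$

These $K$ nonnegative factors sum to $K-s$. The AM–GM inequality completes the proof. ∎

Lemma 3.2 suggests using $w(i)\,\mathbb Eq(R|w)$ as the gain of item $i$. This expression contains $w(i)^2$, because $i$ may belong to $R$. A user examines an item at most once, so $w(i)^2$ cannot be estimated. We replace it by $\delta w(i)$ and define

$$g(i)=w(i)\,\mathbb E\big[(1-\delta\mathbf 1\{i\in R\})\,q(R\setminus\{i\}\,|\,w)\big]\in[0,1]. \tag{3.4}$$

**Lemma 3.3.** *For all $w\in[0,\delta]^L$ and all $K$-sets $O$,*

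$$r(O|\alpha w)-\mathbb E\,r(S|w)\ \le\ \langle g,\mathbf 1_O-p\rangle .$$

*Proof.* Both sides are affine in each coordinate of $w$ separately. It therefore suffices to consider $w\in\{0,\delta\}^L$. For such $w$, we have $g(i)=w(i)\,\mathbb Eq(R|w)$. Let $n$ be the number of $i\in O$ with $w(i)=\delta$. Lemma 3.2 with $s=n\delta$, followed by Bernoulli's inequality, gives

$$\mathbb Eq(S|w)-\langle g,\mathbf 1_O-p\rangle\le\Big(1-\frac{n\delta}K\Big)^K\le\Big(1-\frac\delta K\Big)^{nK}=(1-\alpha\delta)^n=q(O|\alpha w).$$

Rearranging proves the claim. ∎

The gain $g(i)$ describes clicks at the end of the list. Estimating it from those clicks alone would multiply the second moment by $K$. We instead regard the click probability of an item as a polynomial in its score, and extrapolate to score zero.

**Lemma 3.4.** *We have $|a|\le2D^2$ and $\int_0^1a^2=2D^2$. For every set $Q$ and every $w\in[0,1]^L$, the quantity*

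$$\tilde q(Q)=\int_0^1a(v)\,q\big(Q\,|\,(1-v)w\big)\,dv$$

*satisfies $|\tilde q(Q)-q(Q|w)|\le\gamma$.*

*Proof.* The polynomials $\varphi_n(v)=\sqrt{2(2n+1)}\,P_n(1-4v)$ are orthonormal on $[0,\frac12]$. On this interval, $|\varphi_n|\le\varphi_n(0)$ and $a=\sum_{n<D}\varphi_n(0)\varphi_n$. Since $\sum_{n<D}\varphi_n(0)^2=2D^2$, the first two claims follow.

Orthonormality also gives $\int af=f(0)$ for every polynomial $f$ of degree less than $D$. For $n\ge D$, the Cauchy–Schwarz inequality gives

$$\Big|\int a(v)v^n\,dv\Big|\le2^{-D}\int|a|\le2^{-D}D\le\gamma .$$

Hence $\int a(v)v^ndv$ is within $\gamma$ of $\mathbf 1\{n=0\}$ for every $n\ge0$. Now let $N$ be the number of attractive items in $Q$. Then $q(Q|(1-v)w)=\mathbb E\,v^N$ and $q(Q|w)=\Pr[N=0]$, which proves the last claim. ∎

**Lemma 3.5.** *Let $w\in[0,1]^L$ and $h=\sum_ip(i)|\hat g(i)|$. Then*

$$|\mathbb E\hat g(i)-g(i)|\le\gamma\ \text{ for all }i,\qquad h\le4D^2,\qquad \mathbb Eh^2\le8D^2\,\mathbb E\,r(S|w).$$

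*Proof.* Given $U\ni i$ and $\theta(i)=v$, each other item of $U$ precedes $i$ independently with probability $1-v$. So $i$ is clicked with probability $w(i)\,q(U\setminus\{i\}|(1-v)w)$. It follows that

$$\mathbb E\hat g(i)=\frac{w(i)}{\lambda_i}\,\mathbb E\big[\mathbf 1\{i\in S\}\tilde q(S\setminus\{i\})\big]+(1-\delta)\,w(i)\,\mathbb E\big[\mathbf 1\{i\in R\}\tilde q(R\setminus\{i\})\big].$$

By (3.1), the first term equals $w(i)\,\mathbb E[\mathbf 1\{i\notin R\}\tilde q(R)]$. Thus $\mathbb E\hat g(i)$ is the expression (3.4) with $\tilde q$ in place of $q$, and Lemma 3.4 gives the first claim.

If $i\in U$ is clicked, then $p(i)\le\min\{1,\lambda_i\}$ implies $h\le2|a(\theta(i))|\le4D^2$. Otherwise $h=0$.

Now condition on $U$ and on the attractions, and suppose that $U$ has $n\ge1$ attractive items. The score of the clicked item is the largest of $n$ uniform variables. Its density $nv^{n-1}$ is at most $1$ on $[0,\frac12]$. So the conditional mean of $h^2$ is at most $4\int a^2=8D^2$. Finally, $\Pr[n\ge1]\le\mathbb E\,r(S|w)$. ∎

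*Proof of Theorem 3.1.* Fix a $K$-set $O$ and let $u_O=(1-\gamma)\mathbf 1_O+\gamma\nu\in\Omega$. We have $\langle g,\mathbf 1_O-u_O\rangle\le\gamma K$ and $\|u_O-p\|_1\le2K$. For $w\in[0,\delta]^L$, Lemmas 3.3 and 3.5 therefore give

$$r(O|\alpha w)-\mathbb E\,r(S|w)\ \le\ \mathbb E\langle\hat g,u_O-p\rangle+\frac3T. \tag{3.5}$$

Moreover, $\eta h_t\le\frac12$ and $\mathcal B(u_O,\nu)=\sum_i\log(\nu(i)/u_O(i))\le L\log(1/\gamma)$. By Theorem A.3(a) and Lemma 3.5,

$$\mathbb E\sum_t\langle\hat g_t,u_O-p_t\rangle\ \le\ \frac{L\log(1/\gamma)}\eta+\eta\sum_t\mathbb Eh_t^2\ \le\ \frac{2.8\,LD^3}{\varepsilon}+\varepsilon\,\mathrm{Rew}(T). \tag{3.6}$$

Summing (3.5) over $t$ and maximizing over $O$ gives $\mathrm{OPT}_\alpha\le(1+\varepsilon)\mathrm{Rew}(T)+3LD^3/\varepsilon$. This implies the first claim. Hence $\mathrm{Reg}_\alpha(T)\le\varepsilon T+3LD^3/\varepsilon$. Together with $\mathrm{Reg}_\alpha(T)\le T$, this gives the explicit bound.

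For the $O(\cdot)$ form, note that $T\le\sqrt{LT}$ if $T\le L$, and that $D=O(\log T)$ otherwise. ∎

## 4 The MaxEnt-TS Algorithm

Suppose now that the user sequence and a target $K$-set $S^*$ are drawn jointly from a known prior. For example, $S^*$ may be the best list in hindsight, or the best list for an unknown population. Let $H_t$ be the history before step $t$, including the agent's own random choices.

Thompson sampling displays each item with its posterior probability of belonging to $S^*$. This leaves open how the choices of different items are coupled. Zhong et al. (2021) showed that the coupling is a useful design choice, by driving all their Thompson samples with one seed. For arbitrary users we choose the coupling of maximum entropy.

> **Algorithm 3: MaxEnt-TS**
>
> For $t=1,\dots,T$: run Display($p_t$), where $p_t(i)=(1-\gamma)\Pr[i\in S^*\mid H_t]+\gamma K/L$.

**Theorem 4.1 (Every prior).** *For every prior supported on $\delta$-bounded sequences, MaxEnt-TS satisfies*

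$$\alpha_K(\delta)\,\mathbb E\sum_tr(S^*|w_t)-\mathbb E\sum_tc_t\ \le\ 4D^{3/2}\sqrt{LT}.$$

The algorithm has no learning rate, and it uses neither $\delta$ nor the weights $a$. These appear only in the analysis. The proof uses the known link between posterior sampling and mirror descent (Russo and Van Roy, 2016; Zimmert and Lattimore, 2019; Bubeck and Sellke, 2020).

*Proof.* Take $\varepsilon$, $\eta$ and $\hat g_t$ as in Theorem 3.1. Inequality (3.5) holds with $O=S^*$, conditionally on $H_t$, on $S^*$ and on the user sequence. It therefore suffices to prove (3.6) with $O=S^*$, averaged over the prior.

The sequence $p_t=\mathbb E[u_{S^*}\mid H_t]$ is a martingale, and $\hat g_t$ is determined by $H_{t+1}$. By inequality (A.1),

$$\mathbb E\langle\hat g_t,u_{S^*}-p_t\rangle=\mathbb E\langle\hat g_t,p_{t+1}-p_t\rangle\le\frac1\eta\,\mathbb E\,\mathcal B(p_{t+1},p_t)+\eta\,\mathbb Eh_t^2 .$$

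The linear part of $\mathcal B(p_{t+1},p_t)$ has mean zero. Hence

$$\sum_t\mathbb E\,\mathcal B(p_{t+1},p_t)=\mathbb E\sum_i\log\frac{p_1(i)}{p_{T+1}(i)}\le L\log\frac1\gamma,$$

because $\sum_i\log p_1(i)\le L\log(K/L)$ and $p_{T+1}(i)\ge\gamma K/L$. This proves (3.6). ∎

The choice of coupling matters. Ordinary Thompson sampling displays a posterior sample of $S^*$ itself, and it can miss the fraction $\alpha_3(1)=19/27$.

**Proposition 4.2.** *Let $K=3$ and $L=3n^2$ with $n\ge2$. There is a prior on populations under which ordinary Thompson sampling obtains at most the fraction $\frac23+\frac{T}{3n^3}$ of the expected clicks of the population's best list.*

*Proof.* The items are the edges of a complete tripartite graph with parts of size $n$. One of the $n^3$ triangles is hidden, uniformly at random. Each user marks the vertices by independent fair coins, conditioned on marking an even number of hidden vertices. An edge attracts her exactly when both its ends are marked.

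Each edge is attractive with probability $1/4$. Two edges are mutually exclusive exactly when their ends include all three hidden vertices. Three distinct edges are pairwise exclusive only if they form the hidden triangle. So this triangle is the unique best list, and its click probability is $3/4$.

Thompson sampling therefore displays only triangles. On every other triangle the three marks are independent and fair. Its click probability is $1/2$, and the law of its feedback does not depend on the hidden triangle. Until the hidden triangle is displayed, the agent thus behaves as it would with all marks independent. It displays the hidden triangle within $T$ steps with probability at most $T/n^3$. Its expected number of clicks is at most $T(\frac12+\frac{T}{4n^3})$. ∎

For $L\log^3L\ll T\ll L^{3/2}$, the fraction obtained by ordinary Thompson sampling is thus at most $18/27+o(1)$. The fraction obtained by MaxEnt-TS is at least $19/27-o(1)$.

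## 5 The Ada-MaxEnt Algorithm

An agent may not know $\delta$, and it should lose no fixed fraction of the clicks if the standard model happens to hold. We now address both points. As in corralling (Agarwal et al., 2017), a log-barrier combines several learners.

Fix candidate bounds $\delta_1,\dots,\delta_M\in(0,1]$, and set

$$\Lambda=\log(LT),\qquad\varepsilon=\min\{1,\sqrt{ML\Lambda^3/T}\},\qquad\Gamma=4\varepsilon T+43L\Lambda^2/\varepsilon .$$

Some steps are *optimistic*. Let $N_t(i)$ and $X_t(i)$ count the examinations and clicks of item $i$ in the optimistic steps before $t$. Define

$$\bar w_t(i)=\min\Big\{1,\ \frac{(1+\varepsilon)X_t(i)+3\Lambda/\varepsilon}{N_t(i)+1}\Big\},$$

and let $\bar S_t$ be a list of the $K$ items with the largest $\bar w_t(i)$.

We track the reward $\bar r_t$ promised by this list and the accumulated shortfall $\Delta_t$. Here $\Delta_t$ is the sum of $\bar r_s-c_s$ over the optimistic steps $s<t$. We set $\bar r_t=r(\bar S_t|\bar w_t)$ if $\Delta_t\le\Gamma$, and $\bar r_t=0$ otherwise.

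The state of the algorithm lies in the compact convex set

$$\mathcal Y=\Big\{(\pi_1p^1,\dots,\pi_Mp^M):\ p^m\in\Omega,\ \ \pi_m\ge\gamma/M,\ \ \sum_m\pi_m\le1\Big\}.$$

> **Algorithm 4: Ada-MaxEnt**
>
> Set $\eta=\varepsilon/(18D^2)$ and $y_1=(\nu/M,\dots,\nu/M)$. For $t=1,\dots,T$, write $y_t=(\pi_1p^1,\dots,\pi_Mp^M)$ and proceed as follows.
> 1. With probability $\pi_m$, run Display($p^m$) and form $\hat g$ by (3.2) with $\delta_m$. Let $\tilde g_t$ be zero outside block $m$, and in block $m$ equal to
> $$\frac1{\pi_m}\Big(\hat g+\frac{c_t-\bar r_t-\langle\hat g,p^m\rangle}{K}\,\mathbf 1\Big).$$
> 2. With the remaining probability, take an optimistic step: display $\bar S_t$ and set $\tilde g_t=0$.
> 3. Set $y_{t+1}=\arg\max_{y\in\mathcal Y}\{\eta\langle\tilde g_t,y\rangle-\mathcal B(y,y_t)\}$.

**Theorem 5.1 (Both models).** *Ada-MaxEnt has both of the following guarantees, with an absolute hidden constant.*

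*(i) For every $m$ and every $\delta_m$-bounded sequence, $\mathrm{Reg}_{\alpha_K(\delta_m)}(T)=O(\sqrt{MLT}\log^{3/2}T)$.*

*(ii) In the standard model, for every $w\in[0,1]^L$, $\mathrm{Reg}_1(T)=O(\sqrt{MLT}\log^{3/2}T)$.*

For constant $M$, part (ii) matches the lower bound of Vial et al. (2022) up to logarithms. With $\delta_m=m/M$, the agent secures the fraction $\alpha_K(\delta)-1/(2M)$ without knowing $\delta$. The following lemma, proved in Appendix B.2, contains all that we need about the optimistic steps.

**Lemma 5.2.** *We always have $\Delta_{T+1}\le\Gamma+1$. In the standard model, $\mathbb E\sum_t\bar r_t\ge\mathrm{OPT}-3$.*

*Proof of Theorem 5.1.* The product $\langle\tilde g_t,y_t\rangle$ equals $0$ in optimistic steps and $c_t-\bar r_t$ in the others. Hence

$$\sum_tc_t=\sum_t\bar r_t+\sum_t\langle\tilde g_t,y_t\rangle-\Delta_{T+1}.$$

In a non-optimistic step, $\sum_jy_t(j)|\tilde g_t(j)|\le2h+1$. By Lemma 3.5, this is at most $9D^2$ and has second moment at most $66D^2$. Every $z\in\mathcal Y$ has coordinate sum at most $K$ and satisfies $z\ge\gamma^2y_1$, so $\mathcal B(z,y_1)\le2ML\log(1/\gamma)$. Theorem A.3(a) and Lemma 5.2 now give, for all $z\in\mathcal Y$,

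$$\mathrm{Rew}(T)\ge\mathbb E\sum_t\big(\bar r_t+\langle\tilde g_t,z\rangle\big)-\Gamma',\qquad\Gamma'=\Gamma+1+4\varepsilon T+\frac{13MLD^3}\varepsilon. \tag{5.1}$$

For $u\in\mathcal P$, let $u^{[m]}$ be the vector with $u$ in block $m$ and zeros elsewhere. Given $H_t$,

$$\mathbb E\langle\tilde g_t,u^{[m]}\rangle=\mathbb E\langle\hat g,u-p^m\rangle+\mathbb E\,r(S|w_t)-\bar r_t, \tag{5.2}$$

where the right side refers to a run of Display($p^m$). Since $g\in[0,1]^L$, Lemma 3.5 shows that (5.2) is at least $-3K$, even if the bound $\delta_m$ is violated. So $\mathbb E\langle\tilde g_t,\gamma y_1\rangle\ge-3/T$.

For (ii), take $z=\gamma y_1$. Then (5.1) and Lemma 5.2 give $\mathrm{Rew}(T)\ge\mathrm{OPT}-\Gamma'-6$.

For (i), let $\alpha=\alpha_K(\delta_m)$ and take $z=(1-\gamma)u_O^{[m]}+\gamma y_1$. By (3.5) and (5.2), given $H_t$ we have $\bar r_t+\mathbb E\langle\tilde g_t,z\rangle\ge r(O|\alpha w_t)-7/T$. Hence $\mathrm{Rew}(T)\ge\mathrm{OPT}_\alpha-\Gamma'-7$.

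If $T\ge L$ and $\varepsilon<1$, then $\Gamma'=O(\sqrt{MLT}\log^{3/2}T)$. Otherwise the trivial bound $T$ suffices. ∎

## 6 Linear generalization

For very large catalogs, Zong et al. (2016) and Zhong et al. (2021) assume that $w(i)=x(i)^\top\beta$, with known features $x(i)\in\mathbb R^d$ and one unknown $\beta$. They obtain the features by factorizing a user–item matrix, and such a factorization assigns a different vector to each user. We therefore assume only that

$$w_t(i)=x(i)^\top\beta_t\in[0,\delta],$$

where $\beta_1,\dots,\beta_T$ are arbitrary.

We need an exploration set that remains useful when any $K-1$ items are excluded. It consists of $K$ disjoint volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), and is constructed in Appendix B.3.

**Lemma 6.2.** *There is a set $E\subseteq[L]$ with $K<|E|\le2dK$ such that, for every $(K-1)$-set $Q$ and every $j\notin Q$,*

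$$x(j)x(j)^\top\preceq\sum_{l\in E\setminus Q}x(l)x(l)^\top .$$

Let $\nu'=\frac K{2|E|}\mathbf 1_E+\frac K{2L}\mathbf 1$. For a $(K-1)$-set $Q$, let $V_Q=\sum_{l\notin Q}\lambda_lx(l)x(l)^\top$, and let $V_Q^+$ be its pseudo-inverse.

> **Algorithm 5: Lin-MaxEnt**
>
> Set $\varepsilon=\min\{1,4D\sqrt{dK\log(2L/K)/T}\}$, $\eta=\varepsilon/(16dD^2)$ and $p_1=\nu'$. For $t=1,\dots,T$:
> 1. Run Display($p_t$).
> 2. If $b=1$ and item $i$ is clicked, let $Q=S\setminus\{i\}$ and set, for all $j$,
> $$\hat g_t(j)=2a(\theta(i))\,\mathbf 1\{j\notin Q\}\,x(j)^\top V_Q^+x(i).$$
> In all other cases, form $\hat g_t$ as in Section 3.
> 3. Let $p_{t+1}$ maximize $\eta\langle\hat g_t,p\rangle-\sum_jp(j)\log\frac{p(j)}{p_t(j)}$ over $(1-\varepsilon)\mathcal P+\varepsilon\nu'$.

**Theorem 6.1 (Linear generalization).** *Lin-MaxEnt satisfies*

$$\mathrm{Reg}_{\alpha_K(\delta)}(T)\ \le\ 10D\sqrt{dKT\log(2L/K)}+2 .$$

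The bound is logarithmic in $L$ and requires no bound on the norms of $x(i)$ or $\beta_t$.

*Proof.* We check the mean, the range and the second moment of the new estimator, dropping the index $t$.

*Mean.* We have $\sum_{i\notin Q}\lambda_iw(i)x(i)=V_Q\beta$. For $j\notin Q$, the vector $x(j)$ lies in the range of $V_Q$. By (3.1), the case $b=1$ contributes

$$\sum_{Q\not\ni j}\mu_{K-1}(Q)\,\tilde q(Q)\,x(j)^\top V_Q^+V_Q\beta=w(j)\,\mathbb E\big[\mathbf 1\{j\notin R\}\tilde q(R)\big]$$

to $\mathbb E\hat g(j)$. This is the same contribution as in Lemma 3.5, so $|\mathbb E\hat g(j)-g(j)|\le\gamma$.

*Range.* For $l\in E$ we have $\lambda_l\ge p(l)\ge\varepsilon/(4d)$. By Lemma 6.2, $x(j)^\top V_Q^+x(j)\le4d/\varepsilon$ for all $j\notin Q$. The Cauchy–Schwarz inequality gives $|\hat g(j)|\le16dD^2/\varepsilon=1/\eta$.

*Second moment.* If $b=1$ and $i$ is clicked, then $p\le\lambda$ implies

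$$\sum_jp(j)\hat g(j)^2\le4a(\theta(i))^2\,x(i)^\top V_Q^+x(i).$$

By (3.1), this case contributes at most

$$\frac12\cdot4\int a^2\cdot\sum_Q\mu_{K-1}(Q)\sum_{i\notin Q}\lambda_i\,x(i)^\top V_Q^+x(i)\le4dD^2$$

to $\mathbb E\sum_jp(j)\hat g(j)^2$. The case $b=0$ contributes at most $4D^2$, by the argument of Lemma 3.5. The total is at most $8dD^2$.

Now let $u=(1-\varepsilon)\mathbf 1_O+\varepsilon\nu'$. The vector $\nu'$ is an average of indicators of $K$-sets, so Lemma 3.3 gives

$$\langle g,u-p\rangle\ge(1-\varepsilon)\,r(O|\alpha w)-\mathbb E\,r(S|w).$$

Also, $\sum_ju(j)\log(u(j)/\nu'(j))\le K\log(2L/K)$, and the bias costs at most $2/T$ per step. By Theorem A.3(b),

$$(1-\varepsilon)\,\mathrm{OPT}_\alpha-\mathrm{Rew}(T)\le\frac{16dKD^2\log(2L/K)}{\varepsilon}+\frac{\varepsilon T}2+2 .$$

If $\varepsilon<1$, substituting its value proves the theorem. If $\varepsilon=1$, the claimed bound exceeds $T$. ∎

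## 7 Lower bound on the fraction of clicks

**Theorem 7.1 (Sharpness).** *For all $\xi,\delta\in(0,1]$ there is a $\kappa>0$ such that the following holds whenever $2\le K\le\kappa L$ and $T\le\kappa L^2/K$. For every algorithm there is a $\delta$-bounded population in which some list is clicked with probability at least $\delta$, while the algorithm's expected number of clicks is at most $(\alpha_K(\delta)+\xi)\,\delta T$. Consequently, some $\delta$-bounded sequence has*

$$\mathrm{Reg}_{\alpha_K(\delta)+2\xi}(T)\ \ge\ \xi\delta T .$$

At $T=\lfloor\kappa L^2/K\rfloor$, this regret is $\Omega(\sqrt{L/K}\cdot\sqrt{LT})$. So the fraction in Theorem 3.1 cannot be raised by any constant when $K\le L^{1-\Omega(1)}$, and in particular for any fixed $K\ge2$.

The proof hides sets of items whose audiences are disjoint, as in the partition systems of Feige (1998). Each hidden item looks like every other item, so the agent has to search over pairs.

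### First step: Construct instances

Let $m=\lceil4/\xi\rceil$ and $\kappa=\xi\delta^3/(16m^8)$. Set $k=K$ if $K\le m^2$, and $k=m$ otherwise. Let $G=\lfloor K/k\rfloor$ and $n=\lfloor L/G\rfloor\ge k$.

Fix disjoint groups $I_1,\dots,I_G$ of $n$ items each. Independently in each group, choose a uniformly random $k$-subset $O_\ell\subseteq I_\ell$ of *hidden* items. Given these sets, a user is generated as follows.

- She belongs to a uniformly random group $\ell$.
- She draws a set $A$. It contains one uniformly random item of $O_\ell$, and each item of $I_\ell\setminus O_\ell$ independently with probability $1/k$.
- Her click probabilities are $w=\delta\mathbf 1_A$.

A list that contains all $Gk\le K$ hidden items is clicked with probability at least $\delta$.

### Second step: Compare with independent attractions

A *plain* user of group $\ell$ is attracted by each item of $I_\ell$ independently with probability $\delta/k$, and by no other item. On any set with at most one item of $O_\ell$, the attractions of a real user of group $\ell$ have the same law as those of a plain one.

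Say that a *collision* occurs if a user examines two hidden items of her own group. Given the displayed list, we couple the real and the plain user so that they agree on all items before the second such hidden item. They then have the same collision event, and outside this event they give the same feedback. Hence

$$\mathbb E\,c_t\le\Pr[\text{the plain user clicks at }t]+\Pr[\text{collision at }t]. \tag{7.1}$$

Suppose that the first $Gk$ positions contain $n_\ell$ items of group $\ell$. By concavity, a plain user clicks in these positions with probability

$$\frac1G\sum_\ell\Big(1-(1-\delta/k)^{n_\ell}\Big)\le1-(1-\delta/k)^k=\delta\,\alpha_k(\delta).$$

If $k=K$, there are no other positions. Otherwise there are fewer than $k$ others, and each adds at most $\delta/(kG)$. In this case $G\ge m$, and

$$\alpha_k(\delta)-\alpha_K(\delta)\le\frac{e^{-\delta}-(1-\delta/k)^k}{\delta}\le\frac{k\,(e^{-\delta/k}-1+\delta/k)}{\delta}\le\frac1{2m}.$$

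In both cases, the first term of (7.1) is at most $\delta(\alpha_K(\delta)+\xi/2)$.

### Third step: Bound the probability of a collision

Fix $t$, and condition on user $t$ belonging to group $\ell$. Consider an auxiliary run in which all users of group $\ell$ are plain. It can be coupled with the real run so that they agree until the first collision in group $\ell$. The auxiliary run is independent of $O_\ell$.

A plain user of group $\ell$ examines at least $j$ items of $I_\ell$ with probability at most $(1-\delta/k)^{j-1}$. The expected number of pairs in $I_\ell$ that she examines is therefore at most

$$\sum_{j\ge2}(j-1)(1-\delta/k)^{j-1}\le\frac{k^2}{\delta^2}.$$

The expected number of users of group $\ell$ up to step $t$ is at most $1+T/G$. Each pair lies in $O_\ell$ with probability at most $k^2/n^2$. Using $n\ge L/(2G)$, $G\le K$ and $k\le m^2$, we obtain

$$\Pr[\text{collision at }t]\le\Big(1+\frac TG\Big)\frac{k^4}{\delta^2n^2}\le\frac{4m^8(K^2+KT)}{\delta^2L^2}\le\frac{8m^8\kappa}{\delta^2}=\frac{\xi\delta}2 .$$

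### Fourth step: Conclusion

By (7.1), the expected number of clicks, averaged over the hidden sets, is at most $(\alpha_K(\delta)+\xi)\delta T$. Some choice of hidden sets satisfies the same bound. For this population, $\mathbb E\,\mathrm{OPT}\ge\delta T$. Averaging over the user sequence gives the last claim and proves Theorem 7.1. ∎

Below the threshold, Theorem 3.1 needs $\tilde O(L)$ steps. When $K\ll L$, order $L$ steps are necessary for any constant fraction, even in the standard model.

**Proposition 7.2.** *There is a prior on $\delta$-bounded standard instances under which every algorithm satisfies $\mathbb E\sum_tc_t\le\frac{4(K+\delta T)}{L}\,\mathbb E\,\mathrm{OPT}$.*

*Proof.* Let each item be *good* independently with probability $K/L$. Good items have click probability $\delta/K$, and the others have $0$.

An item that has never been clicked is good with posterior probability at most $K/L$. So each step produces a click on such an item with probability at most $\delta K/L$. The expected number of previously clicked items is thus at most $\delta KT/L$. It follows that $\mathbb Ec_t\le\delta(K+\delta T)/L$.

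The number $J$ of good items has mean $K$ and variance at most $K$. Hence $\mathbb E\min\{J,K\}=K-\frac12\mathbb E|J-K|\ge K/2$. The best list has click probability at least $\delta\min\{J,K\}/(2K)$. So $\mathbb E\,\mathrm{OPT}\ge\delta T/4$. ∎

## 8 Summary and Future work

We have determined what is lost when the users of a cascading bandit are arbitrary. The regret rate $\tilde O(\sqrt{LT})$ of the standard model remains available for every list length. In a large catalog, it is available exactly up to the fraction $\alpha_K(\delta)$ of the optimal number of clicks. Thompson sampling with a maximum-entropy coupling attains this fraction under every prior, and one algorithm attains it together with near-minimax exact regret in the standard model.

Three questions remain. First, the rate $\sqrt{LT}$ is necessary for $K=1$ (Auer et al., 2002) and for exact regret in the standard model (Vial et al., 2022). We have not shown that it is necessary for the $\alpha_K(\delta)$-regret at each $K\ge2$. Second, we do not know the best fraction at horizons between $L^2/K$ and $L^K$. Third, our algorithms shuffle the list, which does not affect the reward in the cascade model. If users may abandon the list, the order affects the reward, and a different estimator will be needed.

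## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- X.-H. Chen, A. Dempster and J. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 1994.
- X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- R. Combes, S. Magureanu, A. Proutiere and C. Laroche. Learning to rank: regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.
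- N. Craswell, O. Zoeter, M. Taylor and B. Ramsey. An experimental comparison of click position-bias models. *WSDM*, 2008.
- S. Dudycz, P. Manurangsi, J. Marcinkowski and K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.
- S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
- J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 1964.
- E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.
- B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: learning to rank in the cascade model. *ICML*, 2015.
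- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*, 1957.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
- S. Pasteris, A. Rumi, F. Vitale and N. Cesa-Bianchi. Sum-max submodular bandits. *AISTATS*, 2024.
- F. Radlinski, R. Kleinberg and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.
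- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- Z. Zhong, W. C. Cheung and V. Y. F. Tan. Thompson sampling algorithms for cascading bandits. *JMLR*, 2021. arXiv:1810.01187.
- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.
- S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen and B. Kveton. Cascading bandits for large-scale recommendation problems. *UAI*, 2016.

## Appendix A. Useful theorems

**Theorem A.1 (Chen et al., 1994).** *Let $p\in\mathcal P$ satisfy $0<p(i)<1$ for all $i$. Then there is a $\lambda\in(0,\infty)^L$, unique up to scaling, for which $\mu_K$ has inclusion probabilities $p$.*

**Theorem A.2 (Newton; Marcus and Lopes, 1957).** *On $(0,\infty)^n$ and for $1\le k\le n$, we have $e_k^2\ge e_{k-1}e_{k+1}$, and the function $e_k/e_{k-1}$ is concave.*

**Theorem A.3 (Mirror descent; see Lattimore and Szepesvári, 2020, Chapter 28).** *Let $\mathcal Y$ be a compact convex subset of the positive orthant, and let $y_1,z\in\mathcal Y$. Let $y_{t+1}$ maximize $\eta\langle g_t,y\rangle-\mathcal D(y,y_t)$ over $\mathcal Y$.*

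*(a) Let $\mathcal D=\mathcal B$ and $h_t=\sum_iy_t(i)|g_t(i)|$. If $\eta h_t\le\frac12$ for all $t$, then*

$$\sum_t\langle g_t,z-y_t\rangle\le\frac{\mathcal B(z,y_1)}\eta+\eta\sum_th_t^2 .$$

*(b) Let $\mathcal D(z,y)=\sum_i\big(z(i)\log\frac{z(i)}{y(i)}-z(i)+y(i)\big)$. If $\eta g_t(i)\le1$ for all $t$ and $i$, then*

$$\sum_t\langle g_t,z-y_t\rangle\le\frac{\mathcal D(z,y_1)}\eta+\eta\sum_t\sum_iy_t(i)g_t(i)^2 .$$

*Proof.* The optimality of $y_{t+1}$ gives

$$\eta\langle g_t,z-y_{t+1}\rangle\le\mathcal D(z,y_t)-\mathcal D(z,y_{t+1})-\mathcal D(y_{t+1},y_t).$$

It remains to bound $\langle g_t,y_{t+1}-y_t\rangle-\mathcal D(y_{t+1},y_t)/\eta$.

For $|x|\le\frac12$ and $s>0$, we have $x(s-1)-(s-1-\log s)\le-x-\log(1-x)\le x^2$. Hence, for any positive vectors $y,y'$ and any $g$ with $\eta\sum_iy(i)|g(i)|\le\frac12$,

$$\langle g,y'-y\rangle-\frac{\mathcal B(y',y)}\eta\le\eta\Big(\sum_iy(i)|g(i)|\Big)^2. \tag{A.1}$$

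This proves (a). For (b), use $x(s-1)-(s\log s-s+1)\le e^x-1-x\le x^2$ for $x\le1$. ∎

**Theorem A.4 (Multiplicative martingale bounds).** *Let $Y_t\in[0,1]$ be adapted, with conditional means $m_t$. Let $\varepsilon\in(0,1]$ and $\Lambda>0$. Each of the following inequalities holds for all $n$ simultaneously with probability at least $1-e^{-\Lambda}$:*

$$\sum_{t\le n}m_t\le(1+\varepsilon)\sum_{t\le n}Y_t+\frac{2\Lambda}\varepsilon,\qquad\qquad\sum_{t\le n}Y_t\le(1+\varepsilon)\sum_{t\le n}m_t+\frac{2\Lambda}\varepsilon .$$

*Proof.* The process $\exp\sum_{t\le n}(sY_t-(e^s-1)m_t)$ is a supermartingale. Apply Ville's inequality with $s=-\varepsilon$ and with $s=\log(1+\varepsilon)$. Then use that $1-e^{-\varepsilon}$ and $\log(1+\varepsilon)$ are both at least $\varepsilon/(1+\varepsilon)$. ∎

## Appendix B. Proofs of remaining results

### B.1 Drawing nested samples

To sample from $\mu_k$, start with $k$ vacancies and scan the items $i=1,\dots,L$. When $j$ vacancies remain, accept item $i$ with probability

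$$\frac{\lambda_i\,e_{j-1}(\lambda_{i+1},\dots,\lambda_L)}{e_j(\lambda_i,\dots,\lambda_L)},$$

where $e_{-1}=0$. The probabilities of the successive decisions telescope to $\mu_k$.

The odds of acceptance are $\lambda_ie_{j-1}/e_j$, with the polynomials evaluated at $(\lambda_{i+1},\dots,\lambda_L)$. They are nondecreasing in $j$ by Theorem A.2.

Run the scans for $k=K$ and $k=K-1$ with the same uniform variable at each item. While the first scan has one more vacancy, it accepts every item that the second accepts. Once it accepts an extra item, the numbers of vacancies agree, and so do all later decisions. Hence $R\subset S$. ∎

### B.2 Proof of Lemma 5.2

The shortfall increases by at most $1$ per step, and it cannot increase when it exceeds $\Gamma$. This proves the first claim.

In the standard model, the successive observations of item $i$ in optimistic steps are i.i.d. $\mathrm{Bern}(w(i))$. Apply both parts of Theorem A.4 to each item. Outside an event of probability $2Le^{-\Lambda}$, for all $t$ and $i$,

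$$0\le\bar w_t(i)-w(i)\le3\varepsilon w(i)+\frac{7\Lambda}{\varepsilon(N_t(i)+1)}. \tag{B.1}$$

Consider an optimistic step with $\bar S_t=(i_1,\dots,i_K)$. Let $Y_t\in[0,K]$ be the sum of $1/(N_t(i)+1)$ over the examined items, and let $m_t$ be its conditional mean. Telescoping the products and applying (B.1) gives

$$r(\bar S_t|\bar w_t)-r(\bar S_t|w)\le\sum_{k=1}^K\Big[\prod_{j<k}(1-w(i_j))\Big]\big(\bar w_t(i_k)-w(i_k)\big)\le3\varepsilon+\frac{7\Lambda}\varepsilon\,m_t .$$

In what follows, sums run over the optimistic steps up to an arbitrary time. We always have $\sum Y_t\le L(1+\log T)\le2L\Lambda$. Apply Theorem A.4 to $Y_t/K$ with parameter $1$, and to $c_t$ with parameter $\varepsilon$. Outside a further event of probability $2e^{-\Lambda}$,

$$\sum m_t\le4L\Lambda+2K\Lambda\le6L\Lambda,\qquad\sum\big(r(\bar S_t|w)-c_t\big)\le\varepsilon T+\frac{2\Lambda}\varepsilon .$$

Since $\bar r_t\le r(\bar S_t|\bar w_t)$, the shortfall never exceeds $4\varepsilon T+(42L\Lambda^2+2\Lambda)/\varepsilon\le\Gamma$. Therefore $\bar r_t=r(\bar S_t|\bar w_t)\ge\max_Or(O|w)$ at every step. The exceptional events have total probability at most $(2L+2)/(LT)\le3/T$, and $\bar r_t\ge0$ always. This proves the second claim. ∎

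### B.3 Proof of Lemma 6.2

We first show that any collection of more than $2d$ items has a subset $B$ of size $2d$ such that

$$x(j)x(j)^\top\preceq A_B:=\sum_{l\in B}x(l)x(l)^\top$$

for every $j$ in the collection. Work in the span of the collection, and choose $B$ to maximize $\det A_B$. The claim is clear for $j\in B$.

For $j\notin B$, adding $j$ multiplies the determinant by $1+x(j)^\top A_B^{-1}x(j)$. The $2d+1$ numbers $x(l)^\top A_{B\cup\{j\}}^{-1}x(l)$, for $l\in B\cup\{j\}$, sum to at most $d$. So one of them is less than $\frac12$, and deleting that item multiplies the determinant by more than $\frac12$. Maximality forces $x(j)^\top A_B^{-1}x(j)\le1$, which is the claim.

Now remove such a subset from $[L]$, then another from the remaining items, and so on, $K$ times. If at some stage at most $2d$ items remain, remove them all and stop. Let $E$ be the set of removed items. Then $|E|=\min\{L,2dK\}>K$.

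Let $|Q|=K-1$ and $j\notin Q$. If $j\in E$, the inequality in the lemma is immediate. Otherwise, $j$ belonged to the collection at all $K$ stages. One of the $K$ removed subsets is disjoint from $Q$, and it gives the inequality. ∎
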